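# Deflating the Increment: Semidefinite Programming with Four Low-Precision Matrix Products per Iteration and No Accuracy Floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order semidefinite programming (SDP) solvers spend most of their time projecting onto the positive semidefinite cone. A fixed low-precision polynomial filter makes this step fast, but it stalls the solver at an accuracy floor. Spectral deflation of the filter's input lowers the floor and cannot remove it. We remove it by deflating the *increment* of the input. For every SDP with a KKT point, we give a randomized ADMM that attains the $O(1/T)$ ergodic bounds of exact ADMM, in expectation, up to a factor $1+o(1)$. Each projection uses four $n\times n$ matrix products whose inputs have $O(\log\log(nT))$-bit mantissas, and all other spectral work is of lower order once $T\ge\operatorname{polylog} n$. No assumption on rank, eigengaps or strict complementarity is needed. In particular, the projections of $T$ iterations cost $O((T+\operatorname{polylog} n)\,n^\omega)$ operations in total, so the logarithmic factor that eigensolvers and accurate filters pay in every iteration becomes additive.

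## 1 Introduction

Large semidefinite programs are commonly solved by splitting methods. Consider the pair

$$
\min_{X\succeq0}\{\langle C,X\rangle:\mathcal AX=b\},\qquad \max_{y,\;S\succeq0}\{b^\top y:\mathcal A^*y+S=C\}\tag{1}
$$

over symmetric $n\times n$ matrices. With the penalty scaled to one, the ADMM of Wen et al. (2010) reads

$$
S_t=\Pi(Z_t),\quad X_t=S_t-Z_t,\quad y_t=(\mathcal A\mathcal A^*)^{-1}\big(b-\mathcal A(X_t+S_t-C)\big),\quad Z_{t+1}=C-\mathcal A^*y_t-X_t.\tag{2}
$$

Here $\Pi$ is the projection onto the positive semidefinite (PSD) cone. It requires an eigendecomposition and usually dominates the cost.

**The accuracy floor.** Kang et al. (2025) replace $\Pi$ by a polynomial filter made of 22 half-precision matrix products, which is about ten times faster on a GPU. The solver then levels off at moderate accuracy. Sun et al. (2026) trace this to the normalization of the filter's input. They lower the final residual by removing the dominant eigenpairs, filtering the rest, and restoring what was removed. Their analysis concerns a single projection. A floor remains, because the filter's error scales with the undeflated part of $Z_t$, which does not shrink as the solver converges. The standard remedy is to make the errors summable, which needs growing depth and growing precision. We therefore ask:

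> *Can a fixed number of low-precision matrix products per iteration deliver the guarantees of exact ADMM on every SDP?*

We show that, amortized over the run, four products are enough.

**Deflating the increment.** Let $\psi$ be the function $\max(x,0)$ smoothed at a scale $\mu$. In the eigenbasis of a recent input, the current input is $D+B$, where $D$ is diagonal and $B$ is the increment. We split $B$ into a low-rank head $H$ and a residual $E$, and use

$$
\psi(D+H+E)\approx\psi(D+H)+\Omega\circ E,\tag{3}
$$

where $\Omega$ holds the divided differences of $\psi$. The head is handled explicitly, and the residual passes through a filter of degree one. The relative error is of order $\|E\|_2/\mu$, so the head needs rank about $\|B\|_F^2/\mu^2$.

ADMM's increments are square-summable, so these ranks have a bounded sum. This helps only if $\mu$ is large, and a large $\mu$ would normally create a floor of its own. One extra matrix of memory cancels that floor.

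**Contributions.**

(i) We give a primitive that evaluates (3) with four low-precision products and one thin sketch. Its error is proportional to the increment, with no gap assumption (Proposition 1).

(ii) We build an ADMM on this primitive that matches the ergodic bounds of exact ADMM, including their leading constants. The ranks it deflates over the *entire run* sum to $n\operatorname{polylog}(nT)$ (Theorem 2).

(iii) We show that all remaining spectral work is of lower order (Theorem 3), and that restarts recover the linear rate of exact ADMM under an error bound (Corollary 4).

| Projection | Work per iteration | Guarantee for the solver |
|---|---|---|
| Eigendecomposition (Sobczyk, 2025) | $O(n^\omega\log n)$ operations, plus lower-order terms | exact rate |
| Polynomial filter of uniform accuracy $\varepsilon$ | $\Omega(\log(1/\varepsilon))$ products | exact rate if the errors are summable |
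| Fixed filter, with or without deflation | 22 half-precision products | accuracy floor |
| This paper | $4+o(1)$ low-precision products | exact bounds times $1+o(1)$ |

**Organization.** §2 presents the mechanism (§2.1), the primitive (§2.2), the solver (§2.3) and the error analysis (§2.4). §3 bounds the cost, and §4 concludes. Appendix A discusses related work, and Appendices B–D contain the proofs.

## 2 Increment Deflation

**Notation.** $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\|A\|_{L^2}=(\mathbb E\|A\|^2)^{1/2}$. The entrywise product is $\circ$, and $\operatorname{sym}A=(A+A^\top)/2$. Scalar functions act on symmetric matrices through their eigenvalues. Constants in $O(\cdot)$ are absolute, except that cost bounds may depend on fixed exponents such as $\omega$. We assume that $\mathcal A$ is surjective and that (1) has a KKT point $(X^\star,y^\star,S^\star)$. We put $Z^\star=S^\star-X^\star$.

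**Arithmetic.** A *low-precision product* with unit roundoff $u$ first rounds each entry of both factors independently, without bias, and with relative error at most $u$. This is stochastic rounding to $\log_2(1/u)+O(1)$ mantissa bits. Accumulation and all other operations use working precision, which we model as exact.

A *$\delta$-frame* for a symmetric $V$ is an orthogonal $Q$ and a diagonal $D$ with $\|V-QDQ^\top\|\le\delta$. Frames are produced by a fixed deterministic routine.

### 2.1 The Accuracy Floor

We first check that deflating the input cannot remove the floor, even in exact arithmetic.

**Example 1 (The floor survives deflation).** Let $p$ be a filter with $L$ products, so that its degree is $d\le2^L$, and let $|p|\le2$ on $[-1,1]$. Let $\widehat\Pi$ treat up to $n-4$ eigenpairs of largest magnitude exactly. To the others it applies $f(x)=\theta p(x/\theta)$, where $\theta$ bounds their magnitudes. Consider

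$$\min\{\langle C,X\rangle:\operatorname{tr}X=s,\ X\succeq0\},\qquad C=\operatorname{diag}(1,\dots,1,2s,s,0),$$

with $s>0$ small. Its unique solution has $Z^\star=\operatorname{diag}(1,\dots,1,2s,s,-s)$.

Suppose that $S=\widehat\Pi(Z)$ and $X=S-Z$ lie within $s/100$ of $S^\star$ and $X^\star$. Then $\theta\ge1/2$. Moreover, $Z$ has eigenvalues within $0.02s$ of $-s,s,2s$, at which $f$ is within $0.05s$ of $0,s,2s$. The two secant slopes are below $0.57$ and above $0.86$. But Bernstein's inequality gives $|f''|=O(d^2)$ near zero, a contradiction when $s$ is a small multiple of $d^{-2}$. Hence every iterate stays $\Omega(4^{-L})$ away from the solution.

**What memory does.** Smoothing has a similar defect. If $\Pi$ is replaced by $\frac12(x+\sqrt{x^2+4\mu^2})$, then $\langle X_t,S_t\rangle=n\mu^2$ in every iteration. A duality gap of order $1/T$ then forces $\mu^2\lesssim1/(nT)$, and the rank bound for the heads in (3) becomes useless. We instead shift the input by a running sum of past primal iterates.

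**Example 2 (An eigenvalue on the kink).** Hold a scalar input at $z=0$. Plain smoothing returns $x=s=\mu$, so $K$ steps accumulate complementarity $K\mu^2$. Now evaluate the smoothed function at $z-v_k$, where $v_0=0$ and $v_{k+1}=v_k+x_k$. Then $x_k=s_k=\mu^2/v_{k+1}$. For $k\ge1$,

$$x_ks_k=\mu^2(1-v_k/v_{k+1})\le\mu^2\log(v_{k+1}/v_k).$$

Since $v_1=\mu$ and $v_K\le K\mu$, the total is at most $\mu^2(1+\log K)$.

The shift therefore lets $\mu^2$ be larger by a factor of almost $T$.

**Parameters.** Fix a starting point $Z_0$ and a bound $R\ge\|Z_0-Z^\star\|$ with $R>0$. The run has $K$ epochs of $N$ iterations, so $T=KN$. Fix a slack $\gamma\in[1/T,1]$. Put $\Theta=\|Z_0\|+R$ and $\ell=\log(enT\Theta/R)$; for the cold start $Z_0=0$ this is $\ell=\log(enT)$. With a small absolute constant $c_0\in(0,1]$, set

$$
\kappa=\frac{\gamma^2}N,\qquad\nu=\frac{\gamma R^2}{Nn\ell},\qquad\mu^2=(1+\kappa)\nu,\qquad\rho=\frac{c_0\gamma}{N^2},\qquad\delta=\frac{c_0R^2}{T^5\Theta}.\tag{4}
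$$

Low-precision products use any $u\le\rho$. The smoothed projection is

$$
\psi(x)=\frac{x+\sqrt{x^2+4\mu^2}}{2(1+\kappa)},\quad\text{the positive root } s \text{ of }\ (1+\kappa)s-\nu/s=x.\tag{5}
$$

For $D=\operatorname{diag}(d_i)$, the derivative of $\psi$ at $D$ is $E\mapsto\Omega\circ E$, where

$$\Omega_{ij}=\frac{\psi(d_i)+\psi(d_j)}{\sqrt{d_i^2+4\mu^2}+\sqrt{d_j^2+4\mu^2}}\in(0,1)$$

are the divided differences (Bhatia, 1997, Chapter V). In particular, $\psi$ is 1-Lipschitz in the Frobenius norm.

### 2.2 Deflated Linearization

The primitive approximates $\psi(V)$ from a frame that was computed for an earlier matrix.

> **Algorithm 1: Deflated Linearization (one projection)**
>
> **Require:** a symmetric $V$; a frame $(Q,D)$, with $QDQ^\top$, $Q\psi(D)Q^\top$ and $\Omega$ stored.
>
> 1. $\Delta\gets V-QDQ^\top$ and $B\gets\operatorname{sym}(Q^\top\Delta Q)$. *(two low-precision products)*
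> 2. $r\gets\min\{n,\lfloor\|B\|^2/(\rho\mu)^2\rfloor\}$.
> 3. If $r=0$, set $E\gets B$. If $r=n$, set $E\gets0$. Otherwise draw a standard Gaussian $\Xi\in\mathbb R^{n\times r}$ and set
> $$Y\gets B\Xi,\qquad P\gets Y(Y^\top Y+\|B\|^2I)^{-1}Y^\top,\qquad E\gets(I-P)B(I-P).$$
> 4. $H\gets B-E$ and $M\gets\Omega\circ E+[\psi(D+H)-\psi(D)]$, with the bracket computed to accuracy $\delta$.
> 5. **Return** $G=Q\psi(D)Q^\top+\operatorname{sym}(QMQ^\top)$. *(two low-precision products)*

**Handling the head.** The matrix $P$ is kept in factored form, and $H=PB+(I-P)BP$ has rank at most $2r$. The bracket in step 4 is thus a low-rank update of a function of a diagonal matrix. It needs only thin products and small inverses (Appendix D). One sketch suffices, with no subspace iteration.

**Why low precision is harmless.** The four full-size products act only on increments. Their rounding errors are proportional to $\|\Delta\|$, whereas those of a polynomial filter are proportional to its normalization scale.

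### 2.3 ADMM with Increment Deflation

A small error relative to the step can still accumulate if it is biased. We remove the bias by checking the primitive at random times and reweighting the discrepancy.

> **Algorithm 2: Increment-Deflated ADMM**
>
> **Require:** $Z_0$; a symmetric $S^\circ$ with $\|S^\circ-\Pi(Z_0)\|\le R$ (take $S^\circ=0$ for the cold start).
>
> Set $W_0\gets\kappa S^\circ$. For $k=0,\dots,K-1$:
>
> 1. Compute a $\delta$-frame $(Q,D)$ for $Z_{kN}+W_k$.
> 2. For $t\in I_k:=\{kN,\dots,kN+N-1\}$:
>    - Let $G_t$ be the output of Algorithm 1 on $V_t:=Z_t+W_k$. Set $\widehat S_t\gets G_t$.
>    - With probability $1/N$, compute a $\delta$-frame $(Q',D')$ for $V_t$ and reset $\widehat S_t\gets G_t+N\big(Q'\psi(D')Q'^\top-G_t\big)$.
>    - Set $\widehat X_t\gets\widehat S_t-Z_t$. Compute $y_t$ and $Z_{t+1}$ from $(\widehat X_t,\widehat S_t)$ as in (2).
> 3. $W_{k+1}\gets W_k-\frac1N\sum_{t\in I_k}\widehat X_t$.
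>
> **Return** the averages $\bar X,\bar y,\bar S,\bar Z$ of $\widehat X_t,y_t,\widehat S_t,Z_t$ over $0\le t<T$.

### 2.4 Error Analysis

**Analysis of the primitive.**

**Proposition 1 (The error scales with the increment).** *For every symmetric $V$ and every frame, Algorithm 1 satisfies*
$$\|G-\psi(V)\|_{L^2}=O(\rho\|\Delta\|+\delta),\qquad\mathbb E\,r=O\big(\|\Delta\|^2/(\rho\mu)^2\big).$$

The proof is in Appendix B. Neither bound depends on the spectrum of $V$.

**The benchmark.** Let $\mathcal P$ be the orthogonal projector onto the range of $\mathcal A^*$, and let $\mathcal P^\perp=\mathrm{Id}-\mathcal P$. Define

$$F(X,S)=\mathcal P^\perp(S-S^\star)-\mathcal P(X-X^\star),\qquad\Gamma(X,S)=\langle X,S^\star\rangle+\langle X^\star,S\rangle .$$

The two terms of $F$ measure the distances to the dual and primal affine constraints. The Lagrangian gap $\Gamma$ is nonnegative on PSD pairs. We also write $F_\Pi(Z)=F(\Pi(-Z),\Pi(Z))$ for the fixed-point residual. It is 1-Lipschitz, because $\Pi$ is firmly nonexpansive.

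For any pair with $S-X=Z$, the last two updates in (2) send $Z$ to $Z-F(X,S)$. Expanding along $\mathcal P$ and $\mathcal P^\perp$ gives

$$\langle F(X,S),Z-Z^\star\rangle=\|F(X,S)\|^2-\langle X-X^\star,S-S^\star\rangle.\tag{6}$$

An exact ADMM step therefore decreases $\|Z_t-Z^\star\|^2$ by $\|F_\Pi(Z_t)\|^2+2\Gamma(X_t,S_t)$. This yields the classical bounds for exact ADMM (cf. He and Yuan, 2012):

$$\|F(\bar X,\bar S)\|\le\frac{2R}T,\qquad\Gamma(\bar X,\bar S)\le\frac{R^2}{2T},\qquad\min_{t<T}\|F_\Pi(Z_t)\|\le\frac R{\sqrt T}.\tag{7}$$

**Analysis of the solver.**

**Theorem 2 (Increment deflation has no floor).** *For every SDP (1) with a KKT point, Algorithm 2 with the parameters (4) has the following properties.*

*(a) $\|F(\bar X,\bar S)\|_{L^2}\le(2+O(\gamma))\,R/T$.*

*(b) There are random PSD matrices $\widetilde X,\widetilde S$ with*
$$\|\bar X-\widetilde X\|_{L^2}+\|\bar S-\widetilde S\|_{L^2}=O\Big(\frac{\gamma R}T\Big),\qquad\mathbb E\,\Gamma(\widetilde X,\widetilde S)\le(1+O(\gamma))\frac{R^2}{2T}.$$

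*(c) If $T\ge N^2$, then $\|\bar Z-Z^\star\|_{L^2}=O(R)$ and $\|F_\Pi(\bar Z)\|_{L^2}=O(R/\sqrt T)$.*

*(d) The sketch sizes $r_t$ used by Algorithm 1 satisfy $\sum_{t<T}\mathbb E\,r_t=O(\gamma^{-3}N^7\ell\,n)$.*

The proof is in Appendix C. Parts (a)–(c) reproduce (7). Part (d) says that the total amount of deflation grows only logarithmically with the length of the run. For fixed $N$ and $\gamma$, the precision of the four products is independent of both $n$ and $T$.

The theorem controls all five terms of the KKT residual used by Sun et al. (2026). Part (b) bounds the two PSD violations. For the other three, put $\bar F=F(\bar X,\bar S)$. Then (2) gives

$$\mathcal A^*\bar y+\bar S-C=\bar F,\qquad b-\mathcal A\bar X=\mathcal A\bar F,\qquad\langle C,\bar X\rangle-b^\top\bar y=\Gamma(\bar X,\bar S)-\langle X^\star+\mathcal A^*y^\star,\bar F\rangle.$$

So every term is $O(1/T)$ in expectation, with the same dependence on the data as for exact ADMM.

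## 3 Computational Cost

Fix $\omega\in(2,3]$ such that an $n\times n$ product takes $O(n^\omega)$ operations. Scalar functions and random draws have unit cost.

**Theorem 3 (Four products per iteration).** *Each iteration of Algorithm 2 performs the linear update of (2), $O(n^2)$ entrywise operations, and four low-precision $n\times n$ products. For an absolute constant $p$, all other work in the run has expected cost*

$$O\Big(n^\omega\Big[\ell^p\,\frac TN+\ell^2\,T^{3-\omega}\big(\gamma^{-3}N^7\ell\big)^{\omega-2}\Big]\Big).\tag{8}$$

*In particular, fix $q\ge1$, take $\gamma=1/\ell$ and $N=\lceil\ell^{p+q}\rceil$, and round $T$ up to a multiple of $N$. There is a constant $q'$ such that, for $T\ge\ell^{q'}$:*

- *the first two bounds of (7) hold, in the sense of Theorem 2, up to a factor $1+O(1/\ell)$;*
- *the four products need only $O(1+\log\ell)$ mantissa bits;*
- *the cost (8) is $O(Tn^\omega/\ell^q)$.*

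The proof is in Appendix D. Since $q$ is arbitrary, (8) remains negligible even if each of its operations is charged any fixed power of $\ell$. Slow eigensolvers and expensive working precision therefore do not change the leading term. The number of eigendecompositions can also be reduced polynomially: for $\omega=3$, the choice $N\approx T^{1/8}$ makes (8) at most $T^{7/8}n^3\ell^{O(1)}$.

For the cold start, $T\ge\ell^{q'}$ holds once $T\ge\operatorname{polylog} n$, and a shorter run can be extended to that length. So, for every $T$, the guarantees (7) are reached up to constants with

$$O\big((T+\operatorname{polylog} n)\,n^\omega\big)$$

operations and $O(T+\operatorname{polylog} n)$ linear updates.

**Linear convergence.** Let $\mathcal Z^\star$ be the set of all $S^\star-X^\star$ over KKT points. Under an error bound $\operatorname{dist}(Z,\mathcal Z^\star)\le\chi\|F_\Pi(Z)\|$, identity (6) shows that exact ADMM contracts the squared distance by $1-\chi^{-2}$. It therefore needs $O(\chi^2\log(1/\varepsilon))$ eigendecompositions.

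**Corollary 4 (The linear rate is preserved).** *Let $\varepsilon\in(0,\frac12]$. There is an absolute constant $c_1$ such that, if the error bound holds whenever $\|Z-Z_0\|\le c_1R$, then restarts of Algorithm 2 find a point within $\varepsilon R$ of $\mathcal Z^\star$. The expected cost is that of*
$$O\Big(\Big[\chi^2+\operatorname{polylog}\frac{n\Theta}{\varepsilon R}\Big]\log\frac1\varepsilon\Big)$$
*matrix products and linear updates.*

## 4 Conclusion

The accuracy floor of filter-based SDP solvers is not forced by their small per-iteration budget or by their low precision. When deflation is applied to the increment, the residual needs only a linear filter, and ADMM keeps its worst-case guarantees at four low-precision products per iteration.

The result has limits. It is asymptotic, the exponent of $N$ in (8) is large, and we report no experiments. The method needs a bound $R$, and its $O(1/T)$ guarantees concern averages. It still diagonalizes a matrix in a vanishing fraction of the iterations. With classical multiplication an eigendecomposition also takes $O(n^3)$ flops, so there the gain over exact ADMM lies in the kind and precision of the work. Reducing the exponents, and finding an analogue for the noisy increments of Muon, are natural next questions.

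## A Related Work

**Filters and deflation.** The closest work is that of Kang et al. (2025) and Sun et al. (2026). From the latter we take the principle of treating a head explicitly and filtering the residual. Our sketch is a regularized form of the range finder of Halko et al. (2011). Low-rank updates of matrix functions are studied by Beckermann et al. (2018).

**Inexact splitting methods.** ADMM converges under summable errors (Eckstein and Bertsekas, 1992). Rontsis et al. (2022) and Souto et al. (2022) use partial eigensolvers, which are cheap when the projection or its complement has low rank. Prakhya and Wang (2026) keep an $O(1/T)$ rate by solving each projection to a step-dependent tolerance with Frank–Wolfe iterations. To our knowledge, no earlier method combines the guarantees (7) with a constant amortized number of products for arbitrary spectra.

**Smoothing and Bregman methods.** Up to scaling, (5) is the Chen–Harker–Kanzow–Smale function, used for SDP by Chen and Tseng (2003). The shift $W_k$ is the dual variable of a Bregman proximal term with a log-det plus quadratic kernel. Related kernels appear in Auslender et al. (1999) and in the log-det PDHG of Ding and Yang (2026), which takes a spectral step in every iteration. That such terms introduce no bias is well known. We use this fact to smooth coarsely enough for a stale linearization to be accurate.

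**Lazy updates and variance reduction.** Applying the derivative of a spectral function in an eigenbasis is the inner operation of Newton-CG solvers (Zhao et al., 2010). Doikov et al. (2023) reuse Hessians across iterations. Jiang et al. (2020) charge low-rank updates to Frobenius-norm progress in an interior-point method, which has a logarithmic dependence on accuracy and a higher polynomial cost in the problem size. Lee and Padmanabhan (2020) mix rare accurate evaluations with cheap increments in mirror descent for diagonally constrained SDPs. Our random correction combines a Taylor control variate (Gower et al., 2018) with randomized debiasing (Rhee and Glynn, 2015).

## B Proof of Proposition 1

We first bound the error of (3) by the spectral norm of the residual. We then show that one sketch makes this norm small, and finally add the rounding errors.

**Lemma 5 (Linearization error).** *For diagonal $D$ and symmetric $H,E$,*
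$$\|\psi(D+H+E)-\psi(D+H)-\Omega\circ E\|\le\frac{\|E\|_2}{4\mu}\Big(\|H\|+\frac{\|E\|}2\Big).$$

*Proof.* With $s=\sqrt{4\mu^2+t^2}$,

$$\sqrt{x^2+4\mu^2}=\frac2\pi\int_0^\infty\frac{x^2+4\mu^2}{x^2+s^2}\,dt=\frac2\pi\int_0^\infty\Big(1-\frac{t^2}s\operatorname{Im}\frac1{x-is}\Big)dt.\tag{9}$$

For symmetric $V$, the resolvent $\mathcal R=(V-isI)^{-1}$ has $\|\mathcal R\|_2\le1/s$. Its second derivative in the directions $A,E$ is $\mathcal RA\mathcal RE\mathcal R+\mathcal RE\mathcal RA\mathcal R$, whose Frobenius norm is at most $2\|A\|\|E\|_2/s^3$. The integrand of (9) and its first two derivatives in $V$ are $O(t^{-2})$, locally uniformly, so we may differentiate under the integral:

$$\|\mathrm d^2\psi(V)[A,E]\|\le\frac2\pi\|A\|\|E\|_2\int_0^\infty\frac{t^2\,dt}{(4\mu^2+t^2)^2}=\frac{\|A\|\|E\|_2}{4\mu}.$$

The matrix to be bounded equals $\int_0^1\big(\mathrm d\psi(D+H+\tau E)-\mathrm d\psi(D)\big)[E]\,d\tau$. Apply the last estimate with $A=H+\tau E$ and integrate. ∎

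We use the following theorem of Gordon (1988). Let $\mathcal S$ be a nonempty closed subset of the unit sphere of $\mathbb R^n$, and let $w=\mathbb E\sup_{v\in\mathcal S}\langle g,v\rangle$ for a standard Gaussian vector $g$. Then a standard Gaussian $\Xi\in\mathbb R^{n\times r}$ satisfies, for every $s>0$,

$$\Pr\Big[\min_{v\in\mathcal S}\|\Xi^\top v\|\le\frac r{\sqrt{r+1}}-w-s\Big]\le e^{-s^2/2}.$$

**Lemma 6 (One sketch flattens the residual).** *If $0<r<n$ in Algorithm 1, then, conditionally on $B$, we have $\|H\|,\|E\|\le\|B\|$ and $\mathbb E\|E\|_2^2\le96\|B\|^2/r$.*

*Proof.* We have $0\preceq P\preceq I$. In an eigenbasis of $P$, each entry of $E$ and of $H$ is the corresponding entry of $B$ times a number in $[0,1]$. This proves the first claim.

Scale so that $\|B\|=1$. Then $I-P=(I+YY^\top)^{-1}$. Hence every $x=(I-P)v$ with $\|v\|=1$ satisfies
$$\|x\|\le1,\qquad\|\Xi^\top Bx\|=\|Y^\top(I+YY^\top)^{-1}v\|\le\tfrac12.$$

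Put $\tau=8/\sqrt r$ and $\mathcal S=\{Bx/\|Bx\|:\|x\|\le1,\ \|Bx\|\ge\tau\}$. If $\mathcal S$ is empty, then $\|E\|_2\le\|B\|_2<\tau$. Otherwise its width is at most $\mathbb E\|Bg\|/\tau\le\sqrt r/8$. Gordon's theorem with $s=\sqrt r/4$ shows that $\min_{\mathcal S}\|\Xi^\top v\|\ge\sqrt r/4$ with probability at least $1-e^{-r/32}$.

On this event, $\|x\|\le1$ and $\|Bx\|\ge\tau$ imply $\|\Xi^\top Bx\|\ge2$. Therefore $\|E\|_2\le\|B(I-P)\|_2\le\tau$. Off the event, $\|E\|_2\le1$. So $\mathbb E\|E\|_2^2\le64/r+e^{-r/32}\le96/r$. ∎

*Proof of Proposition 1.* Let $Q$ be orthogonal and $A$ fixed. Each entry of the low-precision product $QA$ is a sum of independent unbiased terms. The mean squared Frobenius error is thus at most

$$\big((1+u^2)^2-1\big)\sum_{i,j,k}Q_{ik}^2A_{kj}^2\le3u^2\|A\|^2.$$

The same holds for $AQ$. Symmetrizing does not increase the distance to a symmetric matrix. Hence
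$$\|B-Q^\top\Delta Q\|_{L^2}=O(\rho\|\Delta\|),\qquad\|B\|_{L^2}=O(\|\Delta\|).$$
The second estimate gives the bound on $\mathbb E\,r$.

Now condition on $B$ and consider the error in Lemma 5.

- If $r=n$, it is zero.
- If $r=0$, then $\|B\|<\rho\mu$, so it is at most $\rho\|B\|/8$.
- Otherwise $r\ge\|B\|^2/(2\rho^2\mu^2)$. Lemma 6 gives $\mathbb E\|E\|_2^2\le192\rho^2\mu^2$, so the error has $L^2$ norm at most $6\rho\|B\|$.

Thus $M$ is within $6\rho\|B\|+\delta$ of $\psi(D+B)-\psi(D)$ in $L^2$. Since $\|M\|\le2\|B\|+\delta$, the last two products add an error $O(\rho\|B\|+\delta)$. Finally, the Lipschitz property gives $\|Q\psi(D+B)Q^\top-\psi(V)\|\le\|B-Q^\top\Delta Q\|$. Adding the three errors proves the claim. ∎

## C Proof of Theorem 2

Define the ideal quantities

$$S_t=\psi(V_t)\succ0,\qquad X_t=S_t-Z_t,\qquad F_t=F(X_t,S_t),$$

and the error $e_t=\widehat S_t-S_t=\widehat X_t-X_t$. With the isometry $\mathcal J=\mathcal P^\perp-\mathcal P$, the algorithm performs

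$$Z_{t+1}=Z_t-F_t-\mathcal Je_t.\tag{10}$$

We begin with the matrix form of Example 2. For symmetric $W$, let $\mathsf S(W)\succ0$ solve $\kappa\mathsf S-\nu\mathsf S^{-1}=W$, and let $\mathsf X(W)=\nu\,\mathsf S(W)^{-1}$. Define

$$\Psi(W)=\frac\kappa2\|\mathsf S(W)-S^\star\|^2+\langle\mathsf X(W),S^\star\rangle+\nu\log\det\mathsf S(W).$$

**Lemma 7 (One epoch).** *For every $k$ and every realization,*
$$\sum_{t\in I_k}\langle X_t,S_t-S^\star\rangle\le N\big(\Psi(W_k)-\Psi(W_{k+1})\big)-\sum_{t\in I_k}\langle S_t-S^\star,e_t\rangle+\frac1{2\kappa}\sum_{t\in I_k}\|e_t\|^2.$$

*Proof.* The function $h(S)=\frac\kappa2\|S\|^2-\nu\log\det S$ is $\kappa$-strongly convex, and its conjugate has gradient $\nabla h^*=\mathsf S$. Substitution shows that $\Psi(W)$ equals $h^*(W)-\langle W,S^\star\rangle$ plus a constant. So $\Psi$ is convex with a $\kappa^{-1}$-Lipschitz gradient, and hence

$$\Psi(W')\ge\Psi(W)+\langle\mathsf S(W)-S^\star,W'-W\rangle+\frac\kappa2\|\mathsf S(W')-\mathsf S(W)\|^2.\tag{11}$$

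By (5), $\kappa S_t-\nu S_t^{-1}=W_k-X_t$, that is, $\mathsf S(W_k-X_t)=S_t$. Applying (11) with $W=W_k-X_t$ and $W'=W_k$ gives

$$\langle X_t,S_t-S^\star\rangle\le\Psi(W_k)-\Psi(W_k-X_t).$$

Next apply (11) with $W=W_{k+1}$ and $W'=W_k-X_t$, and sum over $I_k$. Put $\mathsf S_+=\mathsf S(W_{k+1})$. Since $\sum_t(W_k-X_t-W_{k+1})=\sum_te_t$,

$$\begin{aligned}\sum_t\Psi(W_k-X_t)&\ge N\Psi(W_{k+1})+\sum_t\Big(\langle\mathsf S_+-S^\star,e_t\rangle+\frac\kappa2\|S_t-\mathsf S_+\|^2\Big)\\&\ge N\Psi(W_{k+1})+\sum_t\Big(\langle S_t-S^\star,e_t\rangle-\frac{\|e_t\|^2}{2\kappa}\Big).\end{aligned}$$

The last step is Young's inequality. Combining the two displays proves the lemma. ∎

*Proof of Theorem 2.*

**Step 1: the errors.** Let $\mathbb E_t$ denote expectation given everything that precedes the call to Algorithm 1 in iteration $t$. Let $S_t^\sharp=Q'\psi(D')Q'^\top$, which is determined by $V_t$ whether or not it is computed. Then $\|S_t^\sharp-S_t\|\le\delta$. If $\xi_t$ is the indicator of the correction, then

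$$e_t=(S_t^\sharp-S_t)+(1-N\xi_t)(G_t-S_t^\sharp).$$

The factor $1-N\xi_t$ is independent of the other terms, with mean zero and variance $N-1$. For $t\in I_k$, the increment in Algorithm 1 satisfies $\|\Delta_t\|\le\|Z_t-Z_{kN}\|+\delta$. Put $\zeta=R^2/(T^4\Theta)$. For small enough $c_0$, Proposition 1 gives

$$\|\mathbb E_te_t\|\le\zeta,\qquad\mathbb E_t\|e_t\|^2\le\frac\kappa{16N^2}\|Z_t-Z_{kN}\|^2+\zeta^2.\tag{12}$$

By induction, all iterates have finite second moments.

Let $\mathcal F_k=\sum_{t<kN}\mathbb E\|F_t\|^2$ and $\mathcal E_k=\sum_{t<kN}\mathbb E\|e_t\|^2$. By (10), for $t\in I_k$,

$$\|Z_t-Z_{kN}\|^2\le2N\sum_{s\in I_k}\big(\|F_s\|^2+\|e_s\|^2\big).\tag{13}$$

Summing (12) gives $\mathcal E_k\le\frac\kappa8(\mathcal F_k+\mathcal E_k)+T\zeta^2$. Since $\kappa\le1$,

$$\mathcal E_k\le\frac\kappa7\mathcal F_k+2T\zeta^2.\tag{14}$$

**Step 2: crude size bounds.** Let $a_t=\|Z_t-Z^\star\|_{L^2}$ and $a=\max_{t\le T}a_t$. We have $\|X^\star\|,\|S^\star\|\le\|Z^\star\|\le\Theta$ and $\|S^\circ-S^\star\|\le2R$. Also $\mu\sqrt n\le2R$, and $\|e_t\|_{L^2}\le a+R$ by (12).

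Both $\psi(x)$ and $|x-\psi(x)|$ are at most $|x|+\mu$. Since $W_{k+1}$ is the average of $V_t-\psi(V_t)-e_t$ over $I_k$, it follows that $\|W_{k+1}\|_{L^2}\le\|W_k\|_{L^2}+O(a+\Theta)$. Hence

$$\|W_k\|_{L^2},\ \|V_t\|_{L^2},\ \|S_t-S^\star\|_{L^2},\ \|F_t\|_{L^2}=O\big(T(a+\Theta)\big).\tag{15}$$

**Step 3: the potential inequality.** By (6) and $\langle X^\star,S^\star\rangle=0$,

$$\|Z_t-F_t-Z^\star\|^2=\|Z_t-Z^\star\|^2-\|F_t\|^2+2\langle X_t,S_t-S^\star\rangle-2\langle X^\star,S_t\rangle.$$

Use this to expand $\|Z_{t+1}-Z^\star\|^2$ in (10), sum over $t<kN$, and apply Lemma 7. In each term that is linear in $e_t$, the other factor is determined before iteration $t$. By (12) and (15), such a term has expectation $O(\zeta T(a+\Theta))$. Therefore

$$a_{kN}^2+\mathcal F_k+2\sum_{t<kN}\mathbb E\langle X^\star,S_t\rangle+2N\,\mathbb E\Psi(W_k)\le R^2+2N\Psi(W_0)+\frac2\kappa\mathcal E_k+O\big(\zeta T^2(a+\Theta)\big).\tag{16}$$

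We estimate the terms in turn, using $\gamma\ge1/T$. By (14),
$$\tfrac2\kappa\mathcal E_k\le\tfrac27\mathcal F_k+O(\gamma R^2).$$
The last term of (16) is $O(\gamma R^2)\,(1+a/(TR))$.

At $W_0=\kappa S^\circ$ we have $\mathsf S=S^\circ+\mathsf X/\kappa$ and $\langle\mathsf X,\mathsf S\rangle=\nu n$. Hence
$$\frac\kappa2\|\mathsf S-S^\star\|^2+\langle\mathsf X,S^\star\rangle=\frac\kappa2\|S^\circ-S^\star\|^2+\langle\mathsf X,S^\circ\rangle+\frac{\|\mathsf X\|^2}{2\kappa}\le2\kappa R^2+\nu n.$$
After multiplication by $2N$, this is $O(\gamma R^2)$.

For the determinants, both $\kappa\|\mathsf S(W)\|_2$ and $\|\mathsf X(W)\|_2$ are at most $\|W\|+\sqrt{\kappa\nu}$. So
$$\log\frac{\det\mathsf S(W_0)}{\det\mathsf S(W_k)}\le n\log\Big[\Big(1+\frac{\|W_0\|}{\sqrt{\kappa\nu}}\Big)\Big(1+\frac{\|W_k\|}{\sqrt{\kappa\nu}}\Big)\Big].$$
We have $\sqrt{\kappa\nu}\ge R/(T^3\sqrt{n\ell})$. By Jensen's inequality and (15), the expectation of the right side is $O\big(n(\ell+\log(1+a/R))\big)$. It enters (16) with the factor $2N\nu=2\gamma R^2/(n\ell)$.

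Now define the following sum of nonnegative terms:
$$L_k=a_{kN}^2+\tfrac12\mathcal F_k+2\sum_{t<kN}\mathbb E\langle X^\star,S_t\rangle+\gamma^2\|\mathsf S(W_k)-S^\star\|_{L^2}^2+2N\,\mathbb E\langle\mathsf X(W_k),S^\star\rangle.$$
We have shown that, for all $k\le K$,

$$L_k\le R^2+O(\gamma R^2)\Big(1+\frac a{TR}+\frac{\log(1+a/R)}\ell\Big).\tag{17}$$

It remains to bound $a$. The right side of (17) is $O(R^2+Ra)$. With (13) and (14), this gives $a^2=O(N(R^2+Ra))$, and hence $a=O(NR)$. Since $N\le T$, the bracket in (17) is $O(1)$. Using (13) and (14) once more,

$$L_k\le(1+O(\gamma))R^2,\qquad\mathcal E_K=O(\gamma^2R^2),\qquad\sum_k\sum_{t\in I_k}\mathbb E\|Z_t-Z_{kN}\|^2=O(N^2R^2).\tag{18}$$

**Step 4: the four claims.**

(a) Since $F$ is affine, $F(\bar X,\bar S)=(Z_0-Z_T)/T$. By (18), $a_T\le(1+O(\gamma))R$.

(b) Take $\widetilde S=\frac1T\sum_tS_t$ and $\widetilde X=\mathsf X(W_K)/K$. Both are positive definite, and $2T\,\mathbb E\Gamma(\widetilde X,\widetilde S)\le L_K$. The differences $e_t-\mathbb E_te_t$ are orthogonal in $L^2$, so
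$$\|\bar S-\widetilde S\|_{L^2}\le\frac{\sqrt{\mathcal E_K}}T+\zeta=O(\gamma R/T).$$
Moreover, $\bar X=(W_0-W_K)/K$ and $W_K=\kappa\mathsf S(W_K)-\mathsf X(W_K)$. Hence
$$\bar X-\widetilde X=\frac{\gamma^2}T\big(S^\circ-\mathsf S(W_K)\big).$$
By (18), $\|\mathsf S(W_K)-S^\star\|_{L^2}=O(R/\gamma)$. So this difference is also $O(\gamma R/T)$ in $L^2$.

(c) By convexity and (18), $\|\bar Z-Z^\star\|_{L^2}^2=O(R^2+N^2R^2/T)=O(R^2)$. Put $\widetilde Z=\widetilde S-\widetilde X$ and $\widetilde F=F(\widetilde X,\widetilde S)$. By (a) and (b), both $\widetilde Z-\bar Z$ and $\widetilde F$ are $O(R/T)$ in $L^2$. Then (6) gives
$$\mathbb E\langle\widetilde X,\widetilde S\rangle=\mathbb E\big[\Gamma(\widetilde X,\widetilde S)+\|\widetilde F\|^2-\langle\widetilde F,\widetilde Z-Z^\star\rangle\big]=O(R^2/T).$$
Let $U=\widetilde S-\Pi(\widetilde Z)=\widetilde X-\Pi(-\widetilde Z)$. All four matrices here are PSD, and the two projections are orthogonal. Taking the inner product of the two expressions therefore gives $\|U\|^2\le\langle\widetilde X,\widetilde S\rangle$. Since $F_\Pi(\widetilde Z)=\widetilde F-\mathcal JU$ and $F_\Pi$ is 1-Lipschitz, (c) follows.

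(d) By Proposition 1, (18) and (4),
$$\sum_t\mathbb E\,r_t=O\Big(\frac{N^2R^2}{\rho^2\mu^2}\Big)=O(\gamma^{-3}N^7\ell\,n).\qquad∎$$

## D Proofs of Theorem 3 and Corollary 4

We use the following facts about real arithmetic.

- A product with one dimension $r\le n$ and two dimensions at most $n$ costs $O(n^2r^{\omega-2})$, by splitting into $r\times r$ blocks.
- Inverses and triangular factorizations of order $r$ cost $O(r^\omega)$ (Bunch and Hopcroft, 1974).
- A symmetric matrix can be diagonalized deterministically, with relative backward error and orthogonality defect at most $\varepsilon$, in $O(n^\omega\log n+n^2\operatorname{polylog}(n/\varepsilon))$ operations (Sobczyk, 2025).

One CholeskyQR step makes the computed basis orthogonal and moves it by $O(n\varepsilon)$. Hence a $\delta$-frame for $V$, together with the matrices stored with it, costs $O(n^\omega\log^p(2n+n\|V\|/\delta))$ for an absolute constant $p\ge2$.

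**Lemma 8 (Cost of the head).** *Let $\vartheta=\|D\|_2+\|B\|+2\mu$. Apart from $O(n^2)$ entrywise operations, steps 3 and 4 of Algorithm 1 cost $O\big(n^2r^{\omega-2}\log^2(2+n\vartheta/\delta)\big)$.*

*Proof.* If $r=0$, then $H=0$ and there is nothing to compute. Otherwise step 3 yields $H=U_1U_2^\top$, with at most $2r$ columns in each factor, in $O(n^2r^{\omega-2})$ operations.

Let $x$ be an eigenvalue of $D$ or of $D+H$, and put $v=\sqrt{x^2+4\mu^2}\le\vartheta$. The substitution $t=e^\tau$ turns (9) into
$$v=\int_{\mathbb R}\frac v\pi\operatorname{sech}(\tau-\log v)\,d\tau.$$
By Poisson summation, the trapezoidal rule with step $1/j$ has relative error $O(e^{-\pi^2j})$, uniformly in $v$. The integrand is at most $\min\{e^\tau,\vartheta^2e^{-\tau}\}$. Dropping the nodes with $|\tau-\log\vartheta|>j$ therefore adds an error $O(\vartheta e^{-j})$. So $j=O(\log(2+n\vartheta/\delta))$ gives Frobenius accuracy $\delta$ with $O(j^2)$ nodes.

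In the difference $\psi(D+H)-\psi(D)$, the linear part of $\psi$ contributes a multiple of $H$. Each node contributes a multiple of the imaginary part of
$$(D+H-isI)^{-1}-\mathcal R=-\mathcal RU_1(I+U_2^\top\mathcal RU_1)^{-1}U_2^\top\mathcal R,\qquad\mathcal R=(D-isI)^{-1}.$$
The inner inverse exists because $D+H-isI$ is invertible. Since $\mathcal R$ is diagonal, each node costs $O(n^2r^{\omega-2})$. ∎

*Proof of Theorem 3.* The other work consists of the heads and the frames. In expectation there are at most $2T/N+1$ frames, including one for $S^\circ$.

Let $\vartheta_t$ be the scale in Lemma 8 at iteration $t$, plus $\|V_t\|$. By (15) and $a=O(NR)$, we have $\mathbb E\vartheta_t=O(T^2\Theta)$. For $j\in\{2,p\}$,
$$\log^j(2n+n\vartheta_t/\delta)=O\big(\ell^j+\vartheta_t/(T^3\Theta)\big).$$
Summed over $t$, the second term has expectation $O(1)$. So, up to an additive $O(n^\omega)$, each frame costs $O(n^\omega\ell^p)$ and the head in iteration $t$ costs $O(n^\omega\ell^2(r_t/n)^{\omega-2})$. By concavity,
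$$\sum_{t<T}\mathbb E\Big(\frac{r_t}n\Big)^{\omega-2}\le T^{3-\omega}\Big(\sum_{t<T}\frac{\mathbb E\,r_t}n\Big)^{\omega-2}.$$
Theorem 2(d) now gives (8).

For the stated choice of $\gamma$ and $N$, take $q'=4+7(p+q)+(q+2)/(\omega-2)$. Then both terms in the bracket of (8) are $O(T/\ell^q)$. Finally, $u=\rho=c_0\gamma/N^2$ corresponds to $O(1+\log\ell)$ bits. ∎

*Proof of Corollary 4.* Put $R_j=2^{-j}R$ and $Z^{(0)}=Z_0$. Stage $j$ starts from a point $Z^{(j)}$ within $R_j$ of $\mathcal Z^\star$. Run Algorithm 2 from this point with radius $R_j$ and the parameters of Theorem 3 for $q=1$. Choose $T$ at least a large multiple of $\chi^2$, and large enough that $T\ge\max\{\ell^{q'},N^2\}$. As long as $R_j\ge\varepsilon R$, some $T=O(\chi^2+\operatorname{polylog}(n\Theta/(\varepsilon R)))$ suffices.

For a large enough absolute $c_1$, Theorem 2(c) and Markov's inequality show that, with probability at least $1/2$,
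$$\|\bar Z-Z^{(j)}\|\le\frac{c_1R_j}2\qquad\text{and}\qquad\|F_\Pi(\bar Z)\|\le\frac{R_j}{4\chi}.$$

With one more frame, compute $\|F_\Pi(\bar Z)\|$ to accuracy $R_j/(8\chi)$. Accept $Z^{(j+1)}=\bar Z$ if the first inequality holds and the computed residual is at most $3R_j/(8\chi)$. Otherwise repeat the stage with fresh randomness.

An accepted point lies within $c_1R$ of $Z_0$ and has residual at most $R_j/(2\chi)$. By the error bound, it is within $R_{j+1}$ of $\mathcal Z^\star$. There are $\lceil\log_2(1/\varepsilon)\rceil$ stages, each with at most two attempts in expectation. By Theorem 3, an attempt costs $T$ linear updates and $O(Tn^\omega)$ other operations in expectation. ∎
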